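# The Score Test for Current Status Data: Finite Sample Validity for Every Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Rao's score statistic, computed from the constrained maximum likelihood estimator, for hypotheses about a monotone function at a point. Its null distribution is dominated by a size-biased version of the classical null distribution. This holds for every sample size, every monotone function and every design without ties. For current status data it gives closed form p-values, valid in finite samples and free of tuning parameters, for $F(t_0)=\theta_0$ and for $F_1(t_0)=F_2(t_0)$. For $r$ monotone regressions with normal errors of known variance, the score statistic for $q$ linear constraints on one value from each curve is stochastically smaller than $\chi^2_{q+r}$. This bound is sharp when the constraints involve all $r$ values. The likelihood ratio and $L_2$ statistics of Banerjee and Wellner admit no bound of this kind.

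Inverting the one-sample test gives a confidence set, not always an interval. At every $F$ and every confidence level of at least one half, its expected Lebesgue measure is within an absolute constant of the smallest that any valid set can have at that $F$. Under the usual smoothness conditions its diameter is $O_p(n^{-1/3})$, and the efficiency of the test relative to the power envelope tends to $3/4$ as the level tends to zero.

KEYWORDS: ballot theorem, confidence set, FKG inequality, isotonic regression, likelihood ratio statistic, score statistic, size-biasing, two-sample problem

## 1 Introduction

Inference about a monotone function at a point is a standard example of a non-regular problem. Our main setting is the following.

**Current Status Data:** Failure times $X_1,\dots,X_n\sim F$ and observation times $T_1,\dots,T_n\sim G$ are all independent. We see only $T_i$ and $\Delta_i=1\{X_i\le T_i\}$. Given the observation times, the $\Delta_i$ are independent Bernoulli variables with means $F(T_i)$. The parameter of interest is $F(t_0)$.

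Banerjee and Wellner (2005) compared three types of statistics for testing $F(t_0)=\theta_0$. These were the likelihood ratio statistic of Banerjee and Wellner (2001), a Wald statistic, and weighted $L_2$ distances between the constrained and unconstrained MLEs, which they interpreted as score statistics. They found that the common chi-squared limit of regular problems is lost, each type having its own limit distribution. These limits require $F$ and $G$ to have positive derivatives at $t_0$.

In this paper we show that a chi-squared theory survives for a statistic outside that comparison: Rao's (1948) statistic in its original form, the squared score at the constrained MLE divided by the information. The theory holds in finite samples and needs only monotonicity. The price of non-regularity is that the classical null distribution must be weighted by the absolute value of the score, once for each point in the hypothesis. With normal errors each weighting adds one degree of freedom. The argument also handles nuisance parameters, and it yields an analogue of Fisher's exact test for two current status samples with different observation schemes.

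Later asymptotic methods, such as those of Deng, Han and Zhang (2021) and Mallick, Sarkar and Kuchibhotla (2023), still restrict the local shape of the function. The closest finite sample results are the following. Kim, Fay and Proschan (2021) obtain valid intervals for current status data from a prespecified number of observations on each side of $t_0$. Confidence bands (Dümbgen, 2003; Dimitriadis et al., 2023) avoid that choice but lose a logarithmic factor at a point. Cai, Low and Xia (2013) construct, in Gaussian models, intervals within a constant of the best possible length at each monotone function, by selecting among dyadic windows. We adopt their benchmark and show that the score test meets it with no selection step, for binary data and arbitrary designs.

Our proofs condition on the constraints that are active at the MLE, an idea used for other problems by Wollan and Dykstra (1986) and Lee et al. (2016). We combine it with the FKG inequality and a cyclic identity of ballot type (Takács, 1967). In the extreme cases the distributions that appear are the classical ones of the Brownian meander and excursion; see Iglehart (1974) and Groeneboom (1983).

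The statistics are defined in section 2 and their null distributions are studied in section 3. Section 4 treats power under smoothness conditions, and section 5 treats confidence sets without them. Section 6 gives conclusions and section 7 the proofs.

## 2 The Score Statistics

Throughout, the observation times within a sample are distinct and different from the point of interest. Finite sample statements are conditional on these times, so they hold for any such design. Limit statements for current status data refer to i.i.d. times from a continuous $G$.

Number the observations outward from $t_0$. Let $\Delta_1^-,\dots,\Delta^-_{n_-}$ be the indicators to the left of $t_0$ and $\Delta_1^+,\dots,\Delta^+_{n_+}$ those to the right, nearest first. Write $T_i^\pm$ for their times and $S_k^\pm$ for their partial sums. For real $a$ let

$$M^-(a)=\max_{0\le k\le n_-}(S_k^--ka),\qquad M^+(a)=\max_{0\le k\le n_+}(ka-S_k^+),$$

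and let $K^-(a)$, $K^+(a)$ be the smallest maximizers. The *block* at $a$ consists of the first $K^-(a)$ observations on the left and the first $K^+(a)$ on the right. Let $N(a)$ be its size and $J(a)$ the sum of its indicators, and put

$$U(a)=M^-(a)-M^+(a)=J(a)-N(a)a .$$

The functions $M^\pm$ are convex and piecewise linear, with derivatives $\pm K^\pm$ outside a finite set. Hence $U$ is continuous and nonincreasing, $U'=-N$, and $U$ is strictly decreasing wherever it is nonzero.

The MLE under $F(t_0)=a$ is found by isotonic regression on each side of $t_0$ separately, followed by truncation at $a$ (Banerjee and Wellner, 2001). The block is exactly the set of observations whose fitted values are changed by the truncation. The derivative of the profile log-likelihood is therefore $U(a)/\{a(1-a)\}$, and the information in the block is $N(a)/\{a(1-a)\}$. Rao's statistic is

$$R_n(a)=\frac{(J-Na)^2}{Na(1-a)},\qquad 0/0=0 .$$

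**The one-sample test:** For $0<a<1$ let $B\sim\mathrm{Binomial}(N,a)$, with $N$ held at its observed value. If $U>0$, define

$$p_n(a)=\frac{E[(B-Na)1\{B\ge J\}]}{E(B-Na)_+}=\prod_{Na<i<J}\frac{(N-i)\,a}{i\,(1-a)} . \tag{2.1}$$

The second form follows from De Moivre's identity $E[(B-Na)1\{B\ge j\}]=N\binom{N-1}{j-1}a^j(1-a)^{N-j+1}$. If $U<0$, replace $(J,a)$ by $(N-J,1-a)$. If $U=0$, put $p_n(a)=1$. For $a\in\{0,1\}$, put $p_n(a)=1\{U(a)=0\}$.

Thus $p_n$ is a binomial tail probability after size-biasing. For example, when $N=100$ and $a=1/2$, it falls below $.05$ at $|J-50|=13$, whereas the ordinary two-sided binomial p-value does so at $11$. Expanding the product shows that

$$-2\log p_n(a)=R_n(a)+o(1) \tag{2.2}$$

when $N\to\infty$, $U=O(\sqrt N)$ and $a$ stays away from $0$ and $1$.

**The two-sample test:** Consider independent samples from $F_1$ and $F_2$ and the hypothesis $F_1(t_0)=F_2(t_0)$. The constrained MLE of the common value is a zero $\hat\theta\in[0,1]$ of $U_1+U_2$. The value $U_1(\hat\theta)$ is the same for all zeros. If it is $0$, put $p^{(2)}=1$.

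Otherwise $\hat\theta$ is unique and lies in $(0,1)$. The two blocks at $\hat\theta$ form a $2\times2$ table with $\hat\theta=(J_1+J_2)/(N_1+N_2)$, and Rao's statistic is Pearson's statistic for this table. Let $B$ have the hypergeometric distribution that Fisher's test assigns to $J_1$ given the margins. Its mean is $\mu=N_1\hat\theta$. If $J_1>\mu$, define

$$p^{(2)}=\frac{E[(B-\mu)^2\,1\{B\ge J_1\}]}{E[(B-\mu)^2\,1\{B>\mu\}]} . \tag{2.3}$$

If $J_1<\mu$, reverse both inequalities.

**Linear hypotheses with normal errors:** Consider independent samples $Y_{li}=f_l(T_{li})+\xi_{li}$, $l=1,\dots,r$. Each $f_l$ is nondecreasing and the errors are independent $N(0,1)$. Other known variances, one per sample, reduce to this case by rescaling. The hypothesis is

$$(f_1(t_1),\dots,f_r(t_r))\in\Theta ,$$

where $\Theta$ is an affine subspace of $\mathbb R^r$ whose normal space $V$ has dimension $q\ge1$. Several points on one curve can be treated by cutting the sample at fixed places between them.

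Define $U_l$ and $N_l$ as above, with $Y$ in place of $\Delta$. A point $\hat\theta\in\Theta$ is a constrained MLE if and only if $(U_l(\hat\theta_l))_{l\le r}\in V$. Such a point exists, because the fit is a projection onto a polyhedron. The fit is unique, and so is $U_l(\hat\theta_l)$, the sum of the residuals in sample $l$. Where this sum is nonzero, $\hat\theta_l$ is unique too. Rao's statistic is

$$R=\sum_{l=1}^r \frac{U_l(\hat\theta_l)^2}{N_l(\hat\theta_l)} .$$

## 3 Distribution Theory Under the Null Hypothesis

The next three theorems are our main results. None of them assumes continuity or strict monotonicity.

**Theorem 3.1** *For every $n$, every design and every distribution function $F$ with $F(t_0)=\theta_0$,*

$$P\{p_n(\theta_0)\le\alpha\}\le\alpha,\qquad 0<\alpha<1 .$$

*This also holds conditionally on $K^-(\theta_0)$, $K^+(\theta_0)$ and the sign of $U(\theta_0)$.*

**Theorem 3.2** *For all sample sizes, all pairs of designs and all $F_1,F_2$ with $F_1(t_0)=F_2(t_0)$,*

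$$P\{p^{(2)}\le\alpha\}\le\alpha,\qquad 0<\alpha<1 .$$

**Theorem 3.3** *In the normal model, for all sample sizes, all designs and all nondecreasing $f_1,\dots,f_r$ satisfying the hypothesis,*

$$P(R>x)\le P(\chi^2_{q+r}>x),\qquad x\ge0 .$$

*If $V$ contains a vector with no zero coordinate, then the supremum of the left side over sample sizes, designs and null functions equals the right side.*

The last condition says only that each of the $r$ values occurs in the constraints. A single value thus has two degrees of freedom, and a comparison of two values has three.

The next result shows that Theorem 3.1 is asymptotically sharp. It also shows that the likelihood ratio statistic $2\log\lambda_n$ and the $L_2$ statistics $T_{n,1},T_{n,2},T_{n,3}$ of Banerjee and Wellner (2005) have no fixed critical value valid over the whole null hypothesis. The cause is the familiar spiking of one-sided isotonic fits (Woodroofe and Sun, 1993).

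**Proposition 3.1** *Let $F(t_0)=\theta_0\in(0,1)$. Suppose that $G$ gives positive mass to $\{t<t_0:F(t)=\theta_0\}$ and none to $\{t>t_0:F(t)=\theta_0\}$. Then*

$$R_n(\theta_0)\to_d\chi^2_2,\qquad p_n(\theta_0)\to_d \mathrm{Uniform}(0,1),$$

*while $2\log\lambda_n$ and each $T_{n,j}$ tend to infinity in probability.*

## 4 Limit Theory Under Alternatives

In this section we use the condition of Banerjee and Wellner (2005).

**Assumption A:** Near $t_0$, $F$ and $G$ have continuous densities $f$ and $g$. Moreover $f(t_0)>0$, $g(t_0)>0$ and $0<F(t_0)<1$.

Put $\sigma^2=F(t_0)(1-F(t_0))$ and $\epsilon_n=\{\sigma^2f(t_0)/(2ng(t_0))\}^{1/3}$. We keep $F$ fixed and test the value $\theta_n=F(t_0)-z\epsilon_n$.

Let $W^-$ and $W^+$ be independent Brownian motions. Let $\mathbb M_z^\pm$ and $\mathbb K_z^\pm$ be the maximum and the maximizer of $W^\pm(s)-s^2\mp zs$ over $s\ge0$, and put

$$\mathbb S_z=\frac{(\mathbb M_z^--\mathbb M_z^+)^2}{\mathbb K_z^-+\mathbb K_z^+} .$$

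Write $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $C_\alpha=\{a\in[0,1]:p_n(a)>\alpha\}$ be the score confidence set.

**Theorem 4.1** *Suppose that Assumption A holds, and fix $0<\alpha<1$.*

*(i) $R_n(\theta_n)\to_d\mathbb S_z$, and the power of the score test tends to $P\{\mathbb S_z>2\log(1/\alpha)\}$. Furthermore $\mathbb S_z/|z|^3\to_p1/8$ as $|z|\to\infty$.*

*(ii) Any sequence of tests that have level $\alpha$ for every null distribution function, given the observation times, has limiting power at most $\Phi\big(\sqrt{|z|^3/6}-z_\alpha\big)$.*

*(iii) $\sup\{|a-F(t_0)|:a\in C_\alpha\}=O_p(n^{-1/3})$.*

*(iv) If two samples both satisfy Assumption A and $F_1(t_0)\ne F_2(t_0)$, then $p^{(2)}\to_p0$ as both sample sizes tend to infinity.*

Fix a power in $(0,1)$ and let $\alpha\to0$. The score test reaches that power at $|z|^3\sim16\log(1/\alpha)$, and the envelope in (ii) reaches it at $|z|^3\sim12\log(1/\alpha)$. For a given distance between the true and the tested value, $|z|^3$ is proportional to $n$. In this sense the efficiency of the score test tends to $3/4$.

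## 5 Confidence Sets at an Arbitrary Distribution Function

Fix a design. Call a confidence set *valid* if it covers $F(t_0)$ with probability at least $1-\alpha$ for every $F$. Let

$$L^*_\alpha(F)=\inf\{E_F|C|:\ C\text{ valid}\},$$

where $|\cdot|$ is Lebesgue measure. The competing set may be tailored to the particular $F$. This is the benchmark of Cai, Low and Xia (2013), with sets allowed as well as intervals. Define $L_\alpha^*(f)$ in the same way in the one-sample normal model.

**Theorem 5.1** *(i) There is an absolute constant $\kappa$ such that, for every $n$, every design, every $F$ and every $0<\alpha\le1/2$,*

$$E_F|C_\alpha|\le\kappa\,L^*_\alpha(F).$$

*(ii) Consider the one-sample normal model with observations on both sides of the point. Let $0<\alpha\le 1/2$, $d=\sqrt{2\log(1/\alpha)}$ and $C_\alpha=\{a:U(a)^2\le d^2N(a)\}$. Then $C_\alpha$ is valid, and for every nondecreasing $f$,*

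$$E_f|C_\alpha|\le\kappa_\alpha L^*_\alpha(f),\qquad \kappa_\alpha=\frac{2d+2}{E\min\{(z_\alpha+\xi)_+,\,d\}},\quad \xi\sim N(0,1).$$

*In particular $\kappa_{.05}<4.5$, and $\kappa_\alpha\to2$ as $\alpha\to0$.*

Our proof gives a very large $\kappa$ in (i), and we have not tried to reduce it. For comparison with (ii), Cai, Low and Xia (2013) prove the constant $14.40$ at $\alpha=.05$ in the white noise model. Their procedure always returns an interval, whereas $C_\alpha$ may be disconnected. The convex hull of $C_\alpha$ is a valid interval, but we bound its length only under Assumption A, in Theorem 4.1(iii).

## 6 Conclusions

The comparison begun by Banerjee and Wellner (2005) changes when the whole null hypothesis is taken into account. (i) The likelihood ratio and $L_2$ statistics can diverge under the null. (ii) Rao's test has a sharp finite sample calibration, obtained by size-biasing the classical one. (iii) The calibration persists with nuisance parameters, in the two-sample current status problem and for all linear hypotheses in the normal model. (iv) At every $F$, the score confidence set is within a constant factor of the smallest valid set.

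The test may be conservative at a smooth, strictly increasing $F$. Theorem 4.1(ii) limits how much power any valid test could recover there. For binary data we have not obtained an analogue of Theorem 3.3 with $q\ge2$.

## 7 Proofs

Let $\mathcal A_k$ be the set of $x\in\mathbb R^k$ such that $x_i+\dots+x_k>0$ for every $i\le k$. For $k=0$ this condition is void. By definition, $K^-(a)=k$ if and only if

$$(\Delta_i^--a)_{i\le k}\in\mathcal A_k\quad\text{and}\quad\sum_{k<i\le j}(\Delta_i^--a)\le0\ \text{ for all }j>k . \tag{7.1}$$

The two conditions involve disjoint sets of observations. The same description holds for $K^+(a)$, with $a-\Delta_i^+$ in place of $\Delta_i^--a$.

We use the following form of the FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971; Karlin and Rinott, 1980). Suppose that $Z\in\mathbb R^k$ has a density $\pi$, with respect to a product measure, satisfying

$$\pi(z\vee z')\,\pi(z\wedge z')\ge\pi(z)\,\pi(z') . \tag{7.2}$$

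Then $E[\phi(Z)\mid Z_k=m]$ is nondecreasing in $m$ for every coordinatewise nondecreasing $\phi$.

**Lemma 7.1** *Let $\xi_1,\dots,\xi_k$ be i.i.d., either standard normal or uniform on $\{-a,1-a\}$ with $0<a<1$. Let $0\ge\nu_1\ge\dots\ge\nu_k$. Then*

$$\frac1m\,E\Big[1\{\xi\in\mathcal A_k\}\,e^{\sum_i\nu_i\xi_i}\ \Big|\ \sum_i\xi_i=m\Big] \tag{7.3}$$

*is nonincreasing in $m$ over the positive values of the sum.*

**Proof.** Let $Z_j=\xi_k+\dots+\xi_{k-j+1}$ and $w(Z)=(\min_{1\le j\le k}Z_j)_+$. We first show that

$$E[w(Z)\mid Z_k=m]=m/k,\qquad m>0 . \tag{7.4}$$

Extend the increments of $Z$ periodically, so that $Z_0=0$ and $Z_{j+k}=Z_j+m$. Put $\mu_i=\min_{j\ge i}Z_j$. Then

$$\mu_{i+1}-\mu_i=(\mu_{i+1}-Z_i)_+=\Big(\min_{i<j\le i+k}Z_j-Z_i\Big)_+ ,$$

which is the value of $w$ after a cyclic shift of the increments by $i$ places. These $k$ values sum to $\mu_k-\mu_0=m$. Exchangeability now gives (7.4).

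Summation by parts gives

$$\phi(Z):=e^{\sum_i\nu_i\xi_i}=\exp\Big\{\nu_1Z_k+\sum_{i=2}^k(\nu_i-\nu_{i-1})Z_{k-i+1}\Big\}.$$

So $\phi$ is nonincreasing in $Z$, while $w$ is nondecreasing. Since $w>0$ exactly on $\mathcal A_k$, (7.4) shows that (7.3) equals

$$\frac1k\cdot\frac{E[\phi(Z)\mid \mathcal A_k,\,Z_k=m]}{E[w(Z)\mid \mathcal A_k,\,Z_k=m]} .$$

Given $\mathcal A_k$, the density of $Z$ satisfies (7.2). In the normal case it is proportional to $\prod_j1\{z_j>0\}e^{-(z_j-z_{j-1})^2/2}$, and each factor satisfies (7.2). In the binary case it is uniform on the positive paths with steps in $\{-a,1-a\}$, a set closed under $\vee$ and $\wedge$. Hence the numerator is nonincreasing in $m$ and the denominator is nondecreasing. □

We say that a nonnegative function *decreases away from* $x_0$ if it is nondecreasing on $\{x<x_0\}$ and nonincreasing on $\{x>x_0\}$.

**Lemma 7.2** *Fix integers $k^-,k^+\ge0$ with $N=k^-+k^+\ge1$.*

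*(a) In the current status model let $\theta=F(t_0)$ and $a$ both lie in $(0,1)$, and let $o=\theta/(1-\theta)$. There is a function $D$, decreasing away from $Na$, such that for $j\in\{0,\dots,N\}$ with $j\ne Na$,*

$$P\{K^-(a)=k^-,\,K^+(a)=k^+,\,J(a)=j\}=|j-Na|\binom Nj o^j\,D(j).$$

*(b) Let $0\ge\nu_1^-\ge\dots\ge\nu^-_{k^-}$ and $0\le\nu_1^+\le\dots\le\nu_{k^+}^+$. For $e=(e^-,e^+)\in\mathbb R^N$ consider the measure*

$$1\{e^-\in\mathcal A_{k^-},\ -e^+\in\mathcal A_{k^+}\}\exp\{\langle\nu,e\rangle-\|e\|^2/2\}\,de .$$

*Under it, the sum of the coordinates has density $|u|\,e^{-u^2/(2N)}D(u)$, where $D$ decreases away from $0$.*

**Proof.** By symmetry it suffices to treat $j>Na$ and $u>0$. We may assume $k:=k^-\ge1$, since otherwise $D=0$ there.

(a) If $F(T_k^-)=0$, the probability is zero, because (7.1) requires $\Delta_k^-=1$. Otherwise put $\nu_i=\operatorname{logit}F(T_i^-)-\operatorname{logit}\theta$ for $i\le k$. These numbers satisfy the condition of Lemma 7.1. The probability of a pattern $y$ of the first $k$ indicators is proportional to $o^{\sum y_i}e^{\sum\nu_i(y_i-a)}$. By (7.1) and Lemma 7.1,

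$$P\{K^-(a)=k,\ S_k^-=i\}=(i-ka)\binom ki o^i D^-(i),\qquad i>ka,$$

with $D^-$ nonincreasing.

Now sum over the number $j'\le k^+a$ of failures in the right part of the block, which is independent of the left sample. This exhibits $D(j)$ as a nonnegative combination of the functions

$$\frac{j-j'-ka}{j-Na}\cdot\frac{\binom{k}{j-j'}}{\binom Nj}\cdot D^-(j-j') .$$

The first factor equals $1+(k^+a-j')/(j-Na)$, so it is nonincreasing in $j$, as is the third. Where the second factor is nonzero, increasing $j$ by one multiplies it by

$$\Big(\frac{k+1}{j+1-j'}-1\Big)\Big/\Big(\frac{N+1}{j+1}-1\Big).$$

This is at most $1$ if $(j+1)k^+\ge j'(N+1)$. That inequality holds because $(j+1)/(N+1)>a$ and $j'\le k^+a$.

(b) By Lemma 7.1, the sum of $e^-$ has density $m\,e^{-m^2/(2k)}D^-(m)$ on $m>0$, with $D^-$ nonincreasing. Integrate over $b=-\sum_ie_i^+\ge0$. Then $D(u)$ is a mixture of the functions

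$$\frac{u+b}{u}\,\exp\Big\{\frac{u^2}{2N}-\frac{(u+b)^2}{2k}\Big\}\,D^-(u+b).$$

Each factor is nonincreasing in $u>0$, since $k\le N$. □

We use repeatedly the fact that multiplying a density by a nonincreasing function, and renormalizing, makes it stochastically smaller.

**Proof of Theorem 3.1.** If $\theta_0\in\{0,1\}$, then $U(\theta_0)=0$ almost surely and $p_n=1$. Otherwise apply Lemma 7.2(a) with $a=\theta=\theta_0$. Given $K^\pm$ and $U>0$, the variable $J$ is stochastically smaller than the distribution with weights $(j-N\theta_0)_+P(B=j)$. By (2.1), $p_n$ is the upper tail of that distribution evaluated at $J$. So $p_n\le\alpha$ has conditional probability at most $\alpha$. The case $U<0$ is symmetric, and $p_n=1$ when $U=0$. □

**Proof of Theorem 3.2.** Let $\theta$ be the common value. If $\theta=0$, then $U_1$ and $U_2$ are both nonpositive on $[0,1]$, so $U_1(\hat\theta)=0$ and $p^{(2)}=1$. The case $\theta=1$ is similar.

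Let $0<\theta<1$. Fix a possible value $a$ of $\hat\theta$ and values $k_l^\pm$ of the four block lengths, and put $s=(N_1+N_2)a$. For $j\ne N_1a$, the event that these values occur together with $J_1=j$ is exactly

$$\{K_1^\pm(a)=k_1^\pm,\ J_1(a)=j\}\cap\{K_2^\pm(a)=k_2^\pm,\ J_2(a)=s-j\}.$$

Indeed, on the displayed event $U_1(a)=-U_2(a)\ne0$, which forces $\hat\theta=a$. By independence and Lemma 7.2(a), its probability is

$$(j-N_1a)^2\binom{N_1}{j}\binom{N_2}{s-j}\,o^s\,D_1(j)D_2(s-j).$$

The factor $o^s$ does not depend on $j$, and $D_1(j)D_2(s-j)$ decreases away from $N_1a$. The remaining factors are the weights in (2.3). Conditioning also on the sign of $j-N_1a$, we conclude as in the previous proof. □

**Proof of Theorem 3.3.** *The bound.* Let $A=\{l:U_l(\hat\theta_l)\ne0\}$. If $A$ is empty then $R=0$. Fix a nonempty value of $A$ and values $k_l^\pm$ of the block lengths for $l\in A$. Let $\mathcal E$ be the event that these values occur, and assume $P(\mathcal E)>0$.

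Let $\Theta_A$ be the projection of $\Theta$ on $\mathbb R^A$ and $V_A$ its normal space. A vector lies in $V_A$ if and only if its extension by zeros lies in $V$. In particular $\dim V_A\le q$.

The observations in the fixed blocks have a unique decomposition

$$Y_{li}=a_l+e_{li},\qquad a\in\Theta_A,\qquad u:=\Big(\sum_ie_{li}\Big)_{l\in A}\in V_A .$$

This is an ordinary least squares decomposition into fit and residual. So $e$ is independent of $a$ and of all observations outside the blocks. The true values $(f_l(t_l))_{l\in A}$ lie in $\Theta_A$. Hence $e$ has, on its subspace, a density proportional to $\exp\{\langle\nu,e\rangle-\|e\|^2/2\}$, where $\nu_{li}=f_l(T_{li})-f_l(t_l)$.

By (7.1) and the characterization of $\hat\theta$, the event $\mathcal E$ occurs if and only if the following three conditions hold.

1. For each $l\in A$, $e_l^-\in\mathcal A_{k_l^-}$, $-e_l^+\in\mathcal A_{k_l^+}$ and $u_l\ne0$.
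2. For each $l\in A$, the second condition of (7.1) holds at $a_l$ on both sides.
3. The vector $a$ extends to a point of $\Theta$ whose $l$th coordinate is a zero of $U_l$ for every $l\notin A$.

On $\mathcal E$ we have $\hat\theta_l=a_l$ and $U_l(\hat\theta_l)=u_l$ for $l\in A$. Condition 1 involves only $e$. Conditions 2 and 3 involve only $a$ and observations outside the blocks. By Lemma 7.2(b), the conditional density of $u$ on $V_A$ given $\mathcal E$ is therefore proportional to

$$\prod_{l\in A}|u_l|\,e^{-u_l^2/(2N_l)}D_l(u_l). \tag{7.5}$$

Take polar coordinates on $V_A$ for the norm $\sqrt R=(\sum_lu_l^2/N_l)^{1/2}$. Along each ray $\prod_lD_l(u_l)$ is nonincreasing. Given the direction, the density of the radius $s$ is thus $s^{\dim V_A+|A|-1}e^{-s^2/2}$ times a nonincreasing function. So, given $\mathcal E$, $R$ is stochastically smaller than a chi-squared variable with $\dim V_A+|A|\le q+r$ degrees of freedom.

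*Sharpness.* Let $v\in V$ have no zero coordinate. After translations and reflections of the samples, we may assume that $0\in\Theta$ and all $v_l>0$. Take $f_l\equiv0$, with $n$ observations to the left of $t_l$ and none to the right. Then $U_l=M_l^-\ge0$, and

$$\sum_lv_l\hat\theta_l=0,\qquad\sum_l\hat\theta_l\,U_l(\hat\theta_l)=0 .$$

Let $t=\max_l|\hat\theta_l|$. By the first equation some $\hat\theta_l\le-\gamma t$, where $\gamma>0$ depends only on $v$. If $t>0$, the second equation gives

$$\gamma\,(S^-_{l,n}+n\gamma t)\le\gamma\,U_l(\hat\theta_l)\le\sum_jM_j^-(0)=O_p(\sqrt n).$$

Hence $t=O_p(n^{-1/2})$. Now $K_l^-$ is nonincreasing, and $K_l^-(xn^{-1/2})/n$ converges in law to the almost surely positive maximizer of $W(s)-xs$ on $[0,1]$. So the ratios $N_l/n$ are bounded away from zero in probability, and $A=\{1,\dots,r\}$ with probability tending to one.

In the variables $x_l=u_l/\sqrt{N_l}$, (7.5) is proportional to $\prod_l1\{x_l>0\}e^{-x_l^2/2}\psi_{N_l}(x_l)$. Here $e^{-x^2/2}\psi_k(x)$ is the density of $k^{-1/2}$ times the endpoint of a $k$-step normal random walk conditioned to stay positive. The function $\psi_k$ is nondecreasing, being proportional to the probability that a bridge to $x\sqrt k$ stays positive. By Lemma 7.1, $\psi_k(x)/x$ is nonincreasing. Thus $\psi_k(x)\le\psi_k(1)(1+x)$.

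Iglehart (1974) showed that these endpoint laws converge weakly to the law with density $xe^{-x^2/2}$. By monotonicity, $\psi_k(x)\to x$ for each $x>0$. Along any sequence of block lengths with $N_l/n$ converging to positive limits, dominated convergence applies. The limiting density is proportional to $\prod_l(x_l)_+e^{-x_l^2/2}$ on a $q$-dimensional subspace that meets the open positive orthant. Its squared radius is $\chi^2_{q+r}$. Hence $R\to_d\chi^2_{q+r}$. □

**Proof of Proposition 3.1.** Let $\gamma>0$ be the $G$-mass of the flat part on the left, let $\sigma^2=\theta_0(1-\theta_0)$, and put $a_n=\theta_0+xn^{-1/2}$ with $x\ge0$. Over $\epsilon n$ steps the centered partial sums fluctuate by $O_p(\sqrt{\epsilon n})$. After $\epsilon n$ steps beyond the flat part, the accumulated drift is of order $n$. On the right the flat part is empty.

Donsker's theorem therefore gives $M^+(a_n)=o_p(\sqrt n)$ and $K^+(a_n)=o_p(n)$. It also gives, locally uniformly in $x$,

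$$n^{-1/2}M^-(a_n)\to_d\max_{s\le\gamma}\{\sigma W(s)-xs\},$$

jointly with convergence of $K^-(\theta_0)/n$ to the maximizer at $x=0$. The maximum and maximizer of $W$ on $[0,\gamma]$ have Lévy's joint density $\pi^{-1}m\,s^{-3/2}(\gamma-s)^{-1/2}e^{-m^2/(2s)}$. Under it $m^2/s$ is $\chi^2_2$. With (2.2), this proves the first two claims.

The unconstrained MLE $\mathbb F_n$ is the constrained MLE at a zero of $U$. With probability tending to one $U(a_n)>0$, so this zero exceeds $a_n$. Writing $\mathbb F_n^0$ for the MLE under the null, we then have

$$Q_n:=\sum_i(\mathbb F_n-\mathbb F_n^0)^2(T_i)\ \ge\ 2\int_{\theta_0}^{a_n}(a-\theta_0)K^-(a)\,da=2\int_{\theta_0}^{a_n}\{M^-(a)-M^-(a_n)\}\,da .$$

The right side converges in law to $\int_0^\gamma(\zeta\wedge x)_+^2\,ds$, where $\zeta$ is the slope of the least concave majorant of $\sigma W$ on $[0,\gamma]$. If $\int\zeta_+^2$ were finite, the Cauchy–Schwarz inequality would give $W(s)\le o(\sqrt s)$ as $s\to0$, contrary to the law of the iterated logarithm. Letting $x\to\infty$ therefore shows that $Q_n\to_p\infty$.

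Each $T_{n,j}$ is the same sum with weights at least $4$. Also $2\log\lambda_n\ge Q_n$. This is because each term of the log-likelihood has second derivative at most $-1$, and $\mathbb F_n$ maximizes it over a convex set containing $\mathbb F_n^0$. □

For the remaining proofs write

$$\theta=F(t_0),\qquad \beta_i^\pm=|F(T_i^\pm)-\theta|,\qquad b_k^\pm=k^{-1}\sum_{i\le k}\beta_i^\pm .$$

The $\beta_i^\pm$ are nondecreasing in $i$. For $a<\theta$, let $F_a$ equal $F\wedge a$ to the left of $t'$ and $F$ from $t'$ on, where $t'>t_0$ precedes all the $T_i^+$. Then $F_a(t_0)=a$. A symmetric construction applies for $a>\theta$.

We also need an upper bound for $p_n$. The $i$th factor in (2.1) is $1-(i-Na)/\{i(1-a)\}$. Here $i(1-a)\le Na(1-a)+U$, and $\sum_{Na<i<J}(i-Na)\ge U(U-1)/2$. Hence, for either sign of $U\ne0$,

$$p_n(a)\le\exp\Big\{-\frac{|U|(|U|-1)}{2\{Na(1-a)+|U|\}}\Big\}. \tag{7.6}$$

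**Proof of Theorem 4.1.** We begin with (iii). With probability tending to one, $|G(T_i^\pm)-G(t_0)|$ lies between $i/(2n)$ and $2i/n$ for all $i\ge n^{2/3}$. By Assumption A and monotonicity, there is then a constant $\gamma\in(0,1)$ such that $n_\pm\ge\gamma n$ and

$$\frac{\gamma k}{4n}\le b_k^\pm\le\frac{k}{\gamma n},\qquad 2n^{2/3}\le k\le n_\pm .$$

By the Hájek–Rényi inequality, outside an event of probability $O(\Lambda^{-2})$ the centered partial sums are bounded by $\Lambda n^{-1/3}(k\vee n^{2/3})$ for all $k$.

Let $a=\theta-x\in[0,1]$ with $x\ge\Lambda'n^{-1/3}$, where $\Lambda'$ is large in terms of $\Lambda$ and $\gamma$. For $k\ge2n^{2/3}$,

$$\frac34kx-\frac{k^2}{\gamma n}\le S_k^--ka\le\frac54kx-\frac{\gamma k^2}{4n}.$$

So $K^-(a)\le5nx/\gamma$. Taking $k=\lfloor\gamma nx/4\rfloor$ gives $M^-(a)\ge\gamma nx^2/16$. On the right, $K^+(a)\le n^{2/3}$ and $M^+(a)\le\Lambda n^{1/3}$. The case $a=\theta+x$ is symmetric. Thus, simultaneously for all $a\in[0,1]$ with $x=|a-\theta|\ge\Lambda'n^{-1/3}$,

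$$|U(a)|\ge\gamma nx^2/32,\qquad N(a)\le6nx/\gamma . \tag{7.7}$$

Since $|U|\le N$, (7.6) shows that all these $a$ are rejected when $\Lambda'$ is large. This proves (iii).

(i) Let $m_n=\sigma^2/\epsilon_n^2$ and $k=\lfloor m_ns\rfloor$. By Assumption A and Donsker's theorem, the processes $(S_k^--k\theta_n)/(\sigma\sqrt{m_n})$ and $(k\theta_n-S_k^+)/(\sigma\sqrt{m_n})$ converge on compact sets to $W^-(s)-s^2+zs$ and $W^+(s)-s^2-zs$. Their maximizers are tight, by (7.7) and the monotonicity of $K^\pm$. Hence the maxima and maximizers converge jointly, and $R_n(\theta_n)\to_d\mathbb S_z$.

The pairs $(\mathbb M_z^\pm,\mathbb K_z^\pm)$ have densities, by local absolute continuity with respect to Brownian motion. So $\mathbb S_z$ has no atoms, and (2.2) gives the limiting power. As $z\to\infty$, Brownian scaling gives $\mathbb M_z^-/z^2\to_p1/4$ and $\mathbb K_z^-/z\to_p1/2$, while $\mathbb M_z^+$ and $\mathbb K_z^+$ stay bounded in probability. Thus $\mathbb S_z/z^3\to_p1/8$. Negative $z$ is symmetric.

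(ii) Let $z>0$ and compare $F$ with $F_{\theta_n}$. The success probabilities differ by $(z\epsilon_n-\beta_i^-)_+$, which is uniformly small, and

$$\sum_i\frac{(z\epsilon_n-\beta_i^-)_+^2}{\theta_n(1-\theta_n)}\to_p\int_0^\infty(z-2s)_+^2\,ds=\frac{z^3}6 .$$

So the log-likelihood ratio is asymptotically normal under the two laws, with variance $z^3/6$ and means $\pm z^3/12$. The Neyman–Pearson lemma gives the bound. Negative $z$ is symmetric, and $z=0$ is immediate.

(iv) For one of the samples, $|\hat\theta-F_l(t_0)|\ge|F_1(t_0)-F_2(t_0)|/2$. Put $\tau=1/N_1+1/N_2\le2$. By (7.7), $\tau U_1(\hat\theta)^2\to_p\infty$. For $j$ in the support of $B$ with $x=j-\mu>0$,

$$\frac{P(B=j+1)}{P(B=j)}\le\Big(1-\frac{x}{N_1(1-\hat\theta)}\Big)\Big(1-\frac{x}{N_2\hat\theta}\Big)\le e^{-\tau x}.$$

The weighted distribution in (2.3) is therefore stochastically smaller than the one with weights $x^2e^{-\tau x(x-1)/2}$ on the same lattice. Comparison with integrals shows that the tail of the latter at $x$ tends to zero uniformly as $\tau x^2\to\infty$. The case $J_1<\mu$ is symmetric. □

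**Proof of Theorem 5.1(i).** Put $c=\log(1/\alpha)\ge\log2$ and $v=\theta(1-\theta)$. For $h>0$ let

$$\rho^-(h)=\theta\wedge\min_{k\ge1}(b_k^-+h/k),\qquad\rho^+(h)=(1-\theta)\wedge\min_{k\ge1}(b_k^++h/k),$$

with an empty minimum equal to $\infty$. The function $\rho=\rho^-\vee\rho^+$ is positive, continuous and nondecreasing. Fix the least $h\ge32c$ for which $h\rho(h)\ge cv$, and write $\rho=\rho(h)$. Then either $h=32c$ or $h\rho=cv$. We show that $E|C_\alpha|\le200\rho$ and that $L^*_\alpha(F)\ge(1-2^{-1/4})\rho/128$.

*Step 1: a pathwise bound.* Let $\delta\ge0$ be the least number satisfying all of the following:

- $M^-(\theta+\delta)\le h$ and $M^+(\theta-\delta)\le h$;
- $M^+(\theta+\delta)\ge2h$ or $\theta+\delta\ge1$;
- $M^-(\theta-\delta)\ge2h$ or $\theta-\delta\le0$.

We claim that

$$|C_\alpha|\le14\delta+64cv/h . \tag{7.8}$$

Consider $a>\theta$. If $\theta+\delta\ge1$, such $a$ contribute at most $\delta$. Otherwise $\delta>0$. Put $x=a-\theta+\delta$ and $\Gamma(x)=M^+(a)-M^+(\theta-\delta)$. This function is convex, with $\Gamma(0)=0$ and $\Gamma(2\delta)\ge h$. For almost every $x\ge4\delta$, convexity of $M^+$ and $M^-$ gives

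$$\Gamma(x)\ge2h,\qquad K^+(a)=\Gamma'(x)\ge\frac h{2\delta}\ge K^-(a).$$

Since $M^-(a)\le h$, it follows that $N\le2\Gamma'$ and $|U|\ge\Gamma/2\ge h\ge4c+2$.

If such an $a$ belongs to $C_\alpha$, then (7.6) implies $U^2\le4cNa(1-a)$. As $a(1-a)\le v+x$, we get $\Gamma^2\le32c(v+x)\Gamma'$. The function $\varphi(x)=(v+x)/\Gamma(x)$ is positive and nonincreasing. At the points of $C_\alpha$ just considered,

$$-\varphi'=\frac{(v+x)\Gamma'}{\Gamma^2}-\frac1\Gamma\ge\frac1{32c}-\frac1{2h}\ge\frac1{64c}.$$

These points therefore have measure at most $64c\,\varphi(4\delta)\le32cv/h+4\delta$. The remaining $a>\theta$ have measure at most $3\delta$. The side $a<\theta$ is symmetric, and (7.8) follows.

*Step 2: the mean of $\delta$.* The number $\delta$ is the largest of

$$\delta_1=\max_{k\ge1}\frac{(S_k^--k\theta-h)_+}{k},\qquad \delta_2=\theta\wedge\min_{k\ge1}\frac{(k\theta-S_k^-+2h)_+}{k},$$

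and their two counterparts on the right. An empty maximum is $0$.

If $v=0$ then $\delta_1=0$. Otherwise, since $F(T_i^-)\le\theta$, Bennett's bound gives for $\lambda>0$

$$\log Ee^{\lambda(\Delta_i^--\theta)}\le v(e^\lambda-1-\lambda)\le\lambda y,\qquad y=v(e^\lambda-1)/2 .$$

So $\exp\{\lambda(S_k^--k\theta-ky)\}$ is a supermartingale, and the maximal inequality yields $P(\delta_1>y)\le(1+2y/v)^{-h}$. Integrating gives $E\delta_1\le v/h$.

The standard deviation of $S_k^-/k$ is at most $\{(v+b_k^-)/k\}^{1/2}\le(v+b_k^-)/(4h)+h/k$. Hence $E\delta_2\le3\rho^-(h)+v/(4h)$. Adding the four terms, $E\delta\le6\rho+5v/(2h)$. By (7.8) and the choice of $h$,

$$E|C_\alpha|\le84\rho+(35+64c)v/h\le200\rho .$$

*Step 3: the lower bound.* By symmetry assume $\rho=\rho^-(h)$. Then $\rho\le\theta$ and $\sum_i(\rho-\beta_i^-)_+\le h$. Let $0<x\le\rho/128$ and $a=\theta-x$. We have

$$\sum_i(x-\beta_i^-)_+^2\le\frac{x^2}{\rho}\sum_i(\rho-\beta_i^-)_+\le\frac{hx^2}\rho,\qquad a(1-a)\ge\frac{v\vee x}2 .$$

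Whether $h=32c$ or $h\rho=cv$, it follows that

$$E_{F_a}\Big(\frac{dP_F}{dP_{F_a}}\Big)^2=\prod_i\Big\{1+\frac{(x-\beta_i^-)_+^2}{a(1-a)}\Big\}\le\exp\Big\{\frac{2hx^2}{\rho\,(v\vee x)}\Big\}\le e^{c/2}.$$

For any valid $C$, the Cauchy–Schwarz inequality gives $P_F(a\notin C)\le(\alpha e^{c/2})^{1/2}=\alpha^{1/4}\le2^{-1/4}$. Integrating over $x$, as in Pratt (1961), gives $E_F|C|\ge(1-2^{-1/4})\rho/128$. □

**Proof of Theorem 5.1(ii).** Validity is Theorem 3.3 with $q=r=1$. Define $\theta$, $\beta_i^-$ and $b_k^-$ with $f$ in place of $F$. It suffices to compare the parts of the sets below $\theta$, the parts above being symmetric.

Let $\omega(t)$ be the largest $x$ with $\sum_i(x-\beta_i^-)_+^2\le t^2$. This function is nonnegative, nondecreasing and concave on $t\ge0$. By the Neyman–Pearson lemma, a valid $C$ contains $\theta-x$ with probability at least $\Phi\big(z_\alpha-\{\sum_i(x-\beta_i^-)_+^2\}^{1/2}\big)$. Writing $\omega=\omega(d)$ and integrating over $x$,

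$$E|C\cap(-\infty,\theta)|\ge E\big[\omega(z_\alpha+\xi)1\{z_\alpha+\xi>0\}\big]\ge\frac\omega d\,E\min\{(z_\alpha+\xi)_+,d\}. \tag{7.9}$$

Put $h=d^2/\omega$ and $k=\#\{i:\beta_i^-<\omega\}$. Then $d^2\le\omega k(\omega-b_k^-)$, so $b_k^-+h/k\le\omega$ and $k^{-1/2}\le\omega/d$.

On $C_\alpha\cap\{U\ge h\}$ we have $(1/U)'=N/U^2\ge d^{-2}$. Since $1/U$ is monotone and lies in $(0,1/h]$ on $\{U\ge h\}$, this set has measure at most $d^2/h=\omega$.

If $a<\theta$ and $U(a)<h$, then $M^-(a)<(1+1/d)h$ or $M^+(a)>h/d$. Using $M^-(a)\ge S_k^--ka$, the first possibility has expected measure at most

$$b_k^-+(1+1/d)h/k+(2\pi k)^{-1/2}\le\omega(1+1.4/d).$$

The maximal inequality gives $P\{M^+(\theta-x)>h/d\}\le e^{-2xh/d}$. So the second possibility has expected measure at most $\omega/(2d)$.

Altogether $E|C_\alpha\cap(-\infty,\theta)|\le\omega(2d+2)/d$, and comparison with (7.9) completes the proof. At $\alpha=.05$ the numerator of $\kappa_\alpha$ is $6.895\ldots$ and the denominator is $1.546\ldots$. □
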